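\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\dgs}{\textsc{dgs}}
\newcommand{\scs}{\textsc{scs}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}

\title{Segmenting directed trees and merging strings:\\ the optimal trade-off between time and approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence can be split optimally into $k$ coherent segments by dynamic programming. Directed graph segmentation, introduced by Kumpulainen and Tatti, poses the same task for a network. We ask how far efficient segmentation extends beyond a single path. For a tree with $w$ leaves there is an obvious method: divide the tree into $\rho$ batches of paths and segment each batch separately. This uses $\rho k$ groups and about $n^{w/\rho}$ time.

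We prove that the obvious method is optimal. Under the randomized strong exponential time hypothesis, any algorithm that uses $\rho k$ groups and approximates the loss within any finite factor needs time $n^{(1-o(1))w/\rho}$, where $o(1)$ vanishes as $w/\rho$ grows. The same bound holds for approximating the shortest common supersequence of $w$ strings within a factor $\rho$. This determines the trade-off between time and accuracy for that classical problem, including the leading constant of the exponent. Under the randomized exponential time hypothesis, we show that every polynomial-time algorithm for it has ratio $\Omega(w)$. Thus concatenating the strings is optimal up to a constant factor.

The proof stores the messages of an interactive proof in the relative offsets of the strings. Its main ingredient is a gadget that expresses an arbitrary set system through shared letters, with asymptotically no loss.
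\end{abstract}

\section{Introduction}

Dividing a sequence into a few homogeneous segments is a basic way to summarize it, and Bellman's dynamic program~\cite{bellman} finds the best division. Ordered data, however, often branch. In a discussion thread, for example, a message may have several replies, each of which starts a chain of its own.

Kumpulainen and Tatti~\cite{kt} proposed \emph{directed graph segmentation} (\dgs) for such data. The nodes are placed in a sequence of $k$ groups, so that the features within each group are similar and the edges respect the order of the groups. They gave exact and approximate algorithms for the case where the centroids of the groups are known, including a fast exact algorithm for trees. For \dgs{} itself they gave an exponential-time solver and heuristics. This leaves the question of what an efficient algorithm can guarantee when it has to find the centroids as well.

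We answer this question for trees, in terms of the number of leaves $w$. If backward edges are forbidden, Bellman's program extends to such a tree and takes $n^{O(w)}$ time. Alternatively, we can cut the tree into $w$ paths and segment each path separately. This is fast, but it uses $wk$ groups. Batches of $w/\rho$ paths interpolate between the two methods. Batching looks wasteful, since it never puts nodes from different batches in the same group. Our main result, Theorem~\ref{thr:main}, is that it is asymptotically the best possible.

The lower bound already holds when there is a segmentation with zero loss. Finding one amounts to the \emph{shortest common supersequence} problem (\scs), so we obtain the same tight trade-off for \scs. Concatenating $w$ strings approximates \scs{} within a factor $w$. The best published hardness factor that we know of is $\log^{\delta} w$ for some $\delta>0$, shown by Jiang and Li in 1995~\cite{jl}. We raise it to the optimal $\Omega(w)$ under the exponential time hypothesis. The bound holds even if the running time may depend arbitrarily on $w$. Table~\ref{tab:results} lists the results.

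\begin{table}[t]
\centering
\caption{Results for \scs{} with $w$ strings and for \dgs{} on trees with $w$ leaves, with $\lambda_f=0$ and $\lambda_b=\infty$. The input has size $n$. The factor $\rho$ multiplies the length of the supersequence or the number of groups. The lower bounds hold for every $\lambda_b>0$.}
\label{tab:results}
\smallskip
\begin{tabular}{llll}
\toprule
Quantity & upper bound & lower bound & assumption\\
\midrule
time for an integer factor $\rho$ & $n^{w/\rho+O(1)}$ & $n^{(1-o(1))w/\rho}$ & SETH\\
 & & $n^{\Omega(w/\rho)}$ & ETH\\
factor in time $g(w)\,n^{O(1)}$ & $w$ & $\Omega(w)$ & ETH\\
\bottomrule
\end{tabular}
\end{table}

The idea of the proof is as follows. Our strings are periodic, so each can be embedded in a supersequence at many offsets. We let the offsets encode a proof that a formula is satisfiable. Each string holds a Reed--Solomon share, whose size is a $1/c$ fraction of the proof, and any $c+1$ shares determine the proof. We then arrange that strings share letters efficiently only when their shares convince a verifier. If the formula is satisfiable, all $w$ strings can share. Otherwise they can do essentially no better than to share in batches of $c$.

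The obstacle is that sharing a letter is transitive, whereas convincing a verifier together is not. Moreover, a supersequence may share any fraction of the letters of any set of strings. Section~\ref{sec:gadget} overcomes both difficulties with linear algebra.

Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:algo} gives the upper bounds. Section~\ref{sec:complexity} states the lower bound and derives it from a reduction, which is built in Sections~\ref{sec:gadget} and~\ref{sec:reduction}. Section~\ref{sec:conclusions} closes with open questions.

\section{Preliminary notation and problem definition}\label{sec:prel}

We write $[r]=\{1,\dots,r\}$. Let $G=(V,E)$ be a directed graph with $n$ nodes and features $a:V\to\mathbb{R}^d$. An \emph{ordered $k$-partition} is a sequence $\mathcal{S}=S_1,\dots,S_k$ of disjoint, possibly empty, sets that cover $V$. An edge from $S_i$ to $S_j$ is \emph{forward} if $i<j$ and \emph{backward} if $i>j$. Given penalties $\lambda_f$ and $\lambda_b$, the cost of $\mathcal{S}$ is
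\[
q(\mathcal{S})=\sum_{i=1}^k\min_{\mu}\sum_{v\in S_i}\|a(v)-\mu\|^2
+\lambda_f\cdot\#\{\text{forward edges}\}+\lambda_b\cdot\#\{\text{backward edges}\}.
\]

\begin{problem}[\dgs~\cite{kt}]
Given $G$, $a$, $k$, $\lambda_f$ and $\lambda_b$, find an ordered $k$-partition of minimum cost.
\end{problem}

We denote the minimum by $\opt_k$. An algorithm is \emph{$\rho$-relaxed} if it returns at most $\rho k$ groups, and their cost is zero whenever $\opt_k=0$. Any algorithm that uses at most $\rho k$ groups and has a finite approximation ratio is $\rho$-relaxed. An \emph{out-tree} is a rooted tree whose edges point away from the root.

\begin{problem}[\scs]
Given strings $X_1,\dots,X_w$ of total length $n$, find a shortest string that contains every $X_i$ as a subsequence.
\end{problem}

The alphabet is part of the input. We denote the optimal length by $\mathit{scs}(X_1,\dots,X_w)$. A string is \emph{run-free} if no two consecutive letters are equal.

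We use two standard hypotheses~\cite{ip,ipz}, both for bounded-error randomized algorithms. Let $\nu$ be the number of variables of a CNF formula. The exponential time hypothesis (ETH) states that, for some $\delta_0>0$, 3-SAT cannot be solved in time $O(2^{\delta_0\nu})$. The strong exponential time hypothesis (SETH) states that for every $\epsilon>0$ there is a clause width for which satisfiability cannot be solved in time $O(2^{(1-\epsilon)\nu})$.

\section{Related work}\label{sec:related}

\textbf{Segmentation and class sequencing.}
Kumpulainen and Tatti~\cite{kt} proved that \dgs{} is APX-hard on general graphs, by a reduction from feedback arc set. On an acyclic graph with $\lambda_f=0$, reaching zero cost with the fewest groups is known in scheduling as precedence-constrained class sequencing. Its approximability, and that of a more general scheduling problem, is studied in~\cite{bkn,tovey,cfs}. The connection between such problems and \scs{} is well known~\cite{bkn,lt}, and Lemma~\ref{lem:tree} only restates it for \dgs.

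\textbf{Common supersequences.}
Maier~\cite{maier} showed that \scs{} is NP-hard. Jiang and Li~\cite{jl} ruled out a constant ratio unless $\mathrm{P}=\mathrm{NP}$, and a ratio $\log^\delta w$ unless NP has quasi-polynomial algorithms. Fraser and Irving~\cite{fi} analyzed algorithms with ratios linear in $w$. Pietrzak~\cite{pietrzak} proved that the exact problem is W[1]-hard in $w$. For the longest common subsequence, an $n^{w-\epsilon}$ bound for exact algorithms is known under SETH~\cite{abv}, and strong inapproximability follows from clique-type problems~\cite{jl,bck}. We know of no earlier published bound for \scs{} that ties the running time to a large approximation ratio.

\textbf{Fine-grained inapproximability.}
Chalermsook et al.~\cite{chalermsook} proved results of a similar shape for clique and other graph problems, under a gap version of ETH. Proof systems have been used to derive inapproximability from SETH in~\cite{arw,klm}, and interactive proofs have been embedded in subsequence problems in~\cite{cglrr}.

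\textbf{Tools.}
The only deep result in our reduction is the short interactive oracle proof of Ron-Zewi and Rothblum~\cite{rr}. We distribute its messages by polynomial evaluation, as in secret sharing~\cite{shamir}. Nested cyclic shifts were used for edit distance lower bounds by Andoni, Krauthgamer and Onak~\cite{ako}. To our knowledge, the gadget of Section~\ref{sec:gadget} and the use of offsets to carry the shares are new.

\section{Algorithms for directed graph segmentation}\label{sec:algo}

The algorithms in this section are simple, and serve as the benchmarks for the lower bound. We use the standard fact that replacing the centroid of a set by the best feature vector in that set at most doubles its squared error.

\begin{theorem}\label{thr:upper}
Let $\rho$ be a positive integer and $c=\lceil w/\rho\rceil$. Then \scs{} can be approximated within a factor $\rho$ in time $n^{c+O(1)}$. For an out-tree with $w$ leaves, $\lambda_f=0$ and $\lambda_b=\infty$, we can find $\rho k$ groups of cost at most $2\opt_k$ in time $dn^{c+O(1)}$, and of cost at most $\opt_k$ in time $dn^{2c+O(1)}$.
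\end{theorem}

\begin{proof}
For \scs, form at most $\rho$ batches of at most $c$ strings. Solve each batch with the usual dynamic program, and concatenate the answers.

For \dgs, let $P_j$ be the path from the root to the $j$th leaf, without the nodes of $P_1,\dots,P_{j-1}$. Form at most $\rho$ batches of at most $c$ consecutive paths. Edges between batches point to later batches, so concatenating $k$-partitions of the batches adds no cost. Restricting an optimal solution to each batch shows that the optima of the batches sum to at most $\opt_k$.

In a batch, a partition without backward edges is a chain of predecessor-closed sets. Such a set is determined by $c$ prefix lengths, so there are at most $(n+1)^c$ of them. A dynamic program over pairs of these sets finds the optimum. If the centroids are restricted to feature vectors, we can instead use states consisting of a set, a group index and a centroid. A transition then adds one node or opens a new group.
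\end{proof}

Our lower bound concerns $\lambda_f=0$, the setting that extends classical segmentation. Some restriction of this kind is necessary, because penalties of comparable size allow a constant ratio on every graph.

\begin{theorem}\label{thr:ratio}
Let $\lambda=\min(\lambda_f,\lambda_b)>0$ and $r=\max(\lambda_f,\lambda_b)/\lambda<\infty$. Then \dgs{} has a polynomial-time $O(r)$-approximation with $k$ groups.
\end{theorem}

\begin{proof}
Consider labeling each node $v$ with one of the feature vectors, say $\phi(v)$. The cost is $\sum_v\|a(v)-\phi(v)\|^2$, plus $\lambda$ for each edge whose ends get different labels. The optimum is at most $2\opt_k$. The 2-approximation for uniform metric labeling~\cite{kleinberg} therefore finds a labeling $\phi$ of cost at most $4\opt_k$.

Next, find a set $C$ of $k$ centers whose $k$-means cost is $O(\opt_k)$~\cite{kanungo}. Assign $v$ to the center nearest to $\phi(v)$, and order the groups arbitrarily. This center is within distance $2\|a(v)-\phi(v)\|+\operatorname{dist}(a(v),C)$ of $a(v)$, so the squared error is $O(\opt_k)$. The ends of a cross edge have different labels, so the edges cost at most $4r\opt_k$.
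\end{proof}

\section{Computational complexity}\label{sec:complexity}

We now state the main result.

\begin{theorem}\label{thr:main}
Assume SETH. For every $\epsilon\in(0,1)$ there is a constant $c_1$ with the following property. If $w$ is an integer, $\rho\ge1$ and $w/\rho\ge c_1$, then no algorithm with running time $O(n^{(1-\epsilon)w/\rho})$
\begin{enumerate}
\item[(i)] approximates \scs{} on $w$ strings within a factor $\rho$, or
\item[(ii)] is $\rho$-relaxed for \dgs{} on out-trees with $w$ leaves, where $d=1$, $\lambda_f=0$, and $\lambda_b\in(0,\infty]$ is fixed.
\end{enumerate}
Under ETH, the same holds with some absolute constant $\delta>0$ in place of $1-\epsilon$.
\end{theorem}

Taking $w/\rho$ to be a sufficiently large constant gives the following.

\begin{corollary}
Assume ETH, and let $g$ be any function. Every algorithm for \scs{} with running time $g(w)\,n^{O(1)}$ has approximation ratio $\Omega(w)$. Every such algorithm for \dgs{} on out-trees with a finite approximation ratio uses $\Omega(wk)$ groups in the worst case.
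\end{corollary}

Theorem~\ref{thr:main} rests on the next reduction, which we prove in Section~\ref{sec:reduction}, and on a translation from strings to trees.

\begin{theorem}\label{thr:reduction}
For every $\eta\in(0,1)$ there is a constant $c_0$ with the following property. Fix integers $w>c\ge c_0$ and a clause width. There is a randomized algorithm that, given a formula with $\nu$ variables, runs in time $O(2^{(1+\eta)\nu/c})$ and outputs run-free strings $X_1,\dots,X_w$ and an integer $K\ge\nu$ such that
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then $\mathit{scs}(X_1,\dots,X_w)\le K$;
\item[(b)] otherwise, with probability $1-o(1)$, we have $\mathit{scs}(X_1,\dots,X_w)\ge(1-\eta)\frac{w}{c}K$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:tree}
Let $X_1,\dots,X_w$ be run-free strings of positive integers. Attach $w$ directed paths to a root with feature $0$, so that the features on path $i$ spell $X_i$. If $\lambda_f=0$ and $\lambda_b>0$, then $\opt_k=0$ if and only if $k\ge\mathit{scs}(X_1,\dots,X_w)+1$.
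\end{lemma}

\begin{proof}
Zero cost means that each group has a single feature value and no edge is backward. Adjacent nodes have different features, so the group index strictly increases along each path. The values of the nonempty groups after the root's group thus form a common supersequence. Conversely, given a common supersequence, use one group for the root and one for each position.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
Set $\eta=\epsilon/8$ and $c=\lfloor(1-2\eta)w/\rho\rfloor$. If $c_1$ is large, then $c\ge\max(c_0,4)$ and $c\ge(1-3\eta)w/\rho$. Apply Theorem~\ref{thr:reduction}. Its gap $(1-\eta)w/c$ is a constant larger than $\rho$, so in case (b) the optimum exceeds $\rho(K+1)$ for large $\nu$.

An algorithm as in (i) therefore decides satisfiability. So does an algorithm as in (ii): run it on the tree of Lemma~\ref{lem:tree} with $k=K+1$, and test whether the cost is zero. We have
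\[
\frac{1+\eta}{c}\cdot\frac{(1-\epsilon)w}{\rho}\le\frac{(1+\eta)(1-\epsilon)}{1-3\eta}\le1-\frac{\epsilon}{2}.
\]
Hence the total time is $O(2^{(1-\epsilon/2)\nu})$ for every clause width, which contradicts SETH.

For ETH, take $\eta=1/8$. An algorithm with exponent $\delta w/\rho$ then solves 3-SAT in time $O(2^{2\delta\nu}+2^{2\nu/c})$. This is impossible if $\delta=\delta_0/2$ and $c_1$ is large.
\end{proof}

\section{Expressing a set system with shared letters}\label{sec:gadget}

Let $\cI$ be a finite set of \emph{items}, and let $\cE$ be a family of subsets of $\cI$ that includes all singletons. We will give each item a set of letters, called a \emph{piece}, which depends on a freely chosen \emph{state}. The items of one set $e\in\cE$ will be able to choose their states so that together they use at most $\Lambda$ letters. We will then show that, whatever the states, there is no substantially better way to share.

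\textbf{Construction.}
Let $F=\F_2^{\cE}$, and identify each $e\in\cE$ with a unit vector. For an item $x$, consider the vectors of $F$ that are supported on $\{e: x\in e\}$. Those with coordinate sum $0$ form a subspace $U_x$. Those with coordinate sum $1$ form a coset $H_x=h_x+U_x$, where $h_x$ is a fixed representative. The space of states is the external direct sum $U=\bigoplus_{y\in\cI}U_y$. We call $u_y$ the \emph{block} $y$ of a state $u$.

Fix an integer $b\ge3$, and let $\Lambda=b^{|\cI|}$. The piece of item $x$ in state $u$ is
\[
P(x,u)=\Bigl\{\Bigl(\theta,\ h_x+\sum_{y\in\cI}u_y,\ (u_y)_{y:\,\theta(y)\ne1}\Bigr)\ \Bigm|\ \theta:\cI\to[b],\ \theta(x)=1\Bigr\}.
\]
Each triple is one letter, and we call $\theta$ its \emph{type}. A piece has $\Lambda/b$ letters, all of different types. A letter hides the blocks $y$ with $\theta(y)=1$. In particular, an item's own block is hidden in all of its letters.

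\begin{lemma}\label{lem:share}
For $x\in e\in\cE$, let $\sigma_{x,e}\in U$ have $e-h_x$ in block $x$ and zero elsewhere. For every $u\in U$, the set $\bigcup_{x\in e}P(x,u+\sigma_{x,e})$ has at most one letter of each type.
\end{lemma}

\begin{proof}
A letter of type $\theta$ in this set equals $(\theta,\ e+\sum_yu_y,\ (u_y)_{y:\,\theta(y)\ne1})$, which does not depend on $x$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $R\subseteq\cI$ satisfy $|R\cap e|\le c$ for every $e\in\cE$. For any states $u^x$, $x\in R$,
\[
\Bigl|\bigcup_{x\in R}P(x,u^x)\Bigr|\ \ge\ \frac{\Lambda\,|R|}{cb/(b-2)+3b^3}.
\]
\end{lemma}

When $b$ is large and $c$ is much larger than $b^3$, the bound is almost $\Lambda|R|/c$. It does not depend on the size of $\cI$.

\begin{proof}
Write the size of the union as $\alpha\Lambda$. To each $x\in R$ associate the \emph{row}
\[
v^x=\Bigl(h_x+\sum_yu^x_y,\ u^x\Bigr)\in F\oplus U.
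\]
Fix a basis in each block, so that rows have coordinates. For $B\subseteq R$ and $D\subseteq\cI$, let $\rk(B,D)$ be the rank of the rows of $B$ restricted to $F$ and to the blocks in $D$.

Choose $\theta$ uniformly at random and let $A=\theta^{-1}(1)$. Then $A$ contains each item independently with probability $1/b$. The letters of type $\theta$ in the union correspond to the distinct vectors obtained from the rows of $R\cap A$ by deleting the blocks in $A$. A set of vectors is at least as large as its rank, so
\begin{equation}\label{eq:alpha}
\alpha\ge\E\,\rk(R\cap A,\cI\setminus A).
\end{equation}

We will twice use the following observation.
\begin{quote}
$(*)$ Deleting each block with probability $1/b$ lowers the dimension of a fixed subspace $W$ by at most $(\dim W)/b$ in expectation.
\end{quote}
Indeed, choose $\dim W$ coordinates on which $W$ projects injectively. The loss is at most the number of these coordinates that are deleted.

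\emph{Step 1: off-diagonal submatrices have small rank.}
Let $r$ be the maximum of $\rk(B,D)$ over disjoint sets $B\subseteq R$ and $D\subseteq\cI$. By passing to a nonsingular minor, choose a maximizing pair with $|B|=r$ and $|D|\le r$. The rows of $B\cap A$ are independent on $F$ and $D$, and their expected number is $r/b$. The set $D\cap A$ is independent of $B\cap A$. Hence $(*)$ and Eq.~\ref{eq:alpha} give $\alpha\ge(1-1/b)r/b$, and so
\begin{equation}\label{eq:r}
r\le2b\alpha.
\end{equation}

\emph{Step 2: changing the diagonal gives small rank.}
Let $R'=R\setminus(B\cup D)$ and $x\in R'$. By maximality, $\rk(B\cup\{x\},D)=r$. So there is a unique linear combination $\bar v^x$ of the rows of $B$ that agrees with $v^x$ on $F$ and $D$. For any $y\notin B\cup D\cup\{x\}$, maximality also gives $\rk(B\cup\{x\},D\cup\{y\})=r$. By uniqueness, $\bar v^x$ agrees with $v^x$ on block $y$ as well.

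Let $z^x$ be $v^x$ with block $x$ replaced by block $x$ of $\bar v^x$. Then $z^x$ equals $v^x$ on the blocks in $B$ and equals $\bar v^x$ everywhere else. Thus $z^x$ is obtained from the restriction of $v^x$ to $F$ and $B\cup D$ by a linear map that does not depend on $x$. It follows that the span $W_0$ of $\{z^x:x\in R'\}$ satisfies
\[
\dim W_0\le\rk(R',B\cup D)\le r.
\]

\emph{Step 3: passing to a dense subspace.}
Choose a subspace $W\subseteq W_0$ that maximizes
\[
|\{x\in R':z^x\in W\}|-b^2\dim W.
\]
Let $R''=\{x\in R':z^x\in W\}$ and $\omega=\dim W$. Comparing $W$ with $W_0$ gives $|R''|\ge|R'|-b^2r$. Therefore
\begin{equation}\label{eq:most}
|R|\le|R''|+(b^2+2)r.
\end{equation}

\emph{Step 4: the set $R''$ is covered by $\omega$ sets of $\cE$.}
Define the linear map $\psi(f,u)=f-\sum_yu_y$ from $F\oplus U$ to $F$. We have $\psi(v^x)=h_x$, and $z^x$ differs from $v^x$ only in block $x$. So $\psi(z^x)\in H_x$. Choose at most $\omega$ coordinates $e\in\cE$ on which $\psi(W)$ projects injectively. For $x\in R''$, the vector $\psi(z^x)$ is nonzero, so it is nonzero at a chosen coordinate $e$. By the definition of $H_x$, this means that $x\in e$. Hence
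\begin{equation}\label{eq:cover}
|R''|\le c\,\omega.
\end{equation}

\emph{Step 5: almost all of $W$ is visible in the letters.}
Let $W_A$ be the span of $\{z^x:x\in R''\cap A\}$. By the choice of $W$, at least $b^2(\omega-\dim W_A)$ items $x\in R''$ have $z^x\notin W_A$.

Call $x\in R''$ \emph{isolated} if $z^x$ is outside the span of $\{z^y:y\in(R''\cap A)\setminus\{x\}\}$. Every $x$ with $z^x\notin W_A$ is isolated. The isolated items in $A$ have linearly independent vectors, so there are at most $\omega$ of them. Whether $x$ is isolated is independent of whether $x\in A$. The expected number of isolated items is therefore at most $b\omega$, and
\[
\E[\omega-\dim W_A]\le\omega/b.
\]

Now delete the blocks in $A$. The kernel of this map on $W_A$ is contained in its kernel on $W$, whose expected dimension is at most $\omega/b$ by $(*)$. For $x\in A$, the vectors $z^x$ and $v^x$ become equal. So Eq.~\ref{eq:alpha} yields
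\begin{equation}\label{eq:visible}
\alpha\ge(1-2/b)\,\omega.
\end{equation}

Combining Eqs.~\ref{eq:r}--\ref{eq:visible}, we get
\[
|R|\le\alpha\Bigl(\frac{cb}{b-2}+2b(b^2+2)\Bigr)\le\alpha\Bigl(\frac{cb}{b-2}+3b^3\Bigr).\qedhere
\]
\end{proof}

\section{Reduction from satisfiability}\label{sec:reduction}

This section proves Theorem~\ref{thr:reduction}. Let $\gamma=\eta/5$. Choose first $b$ and then $c_0$ so that, for all $c\ge c_0$, the bound in Lemma~\ref{lem:rank} is at least
\begin{equation}\label{eq:gadget}
(1-\gamma)\Lambda|R|/c.
\end{equation}
Both numbers depend only on $\eta$. From now on, a constant may depend on $\eta$, $c$, $w$ and the clause width, and $\nu$ is assumed to be large.

\subsection{The proof system}

A public-coin \emph{interactive oracle proof} proceeds in $t$ rounds. In round $a$, the prover sends a bit string $\pi_a$ of prescribed length, and the verifier replies with a uniformly random challenge $r_a$. At the end, the verifier reads a few bits of the messages and decides in polynomial time whether to accept. When the number of bits is constant, we may assume that their positions depend only on the formula and the challenges, since the verifier can read its whole decision tree.

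We use the main theorem of Ron-Zewi and Rothblum, specialized to satisfiability.

\begin{theorem}[\cite{rr}]\label{thr:rr}
Fix a clause width and $\beta>0$. Satisfiability of formulas with $\nu$ variables has a public-coin interactive oracle proof with a constant number of rounds, in which the verifier reads a constant number of bits. The first message has at most $(1+\beta)\nu$ bits, and the other messages of the prover have $o(\nu)$ bits in total. For a satisfiable formula, some prover is always accepted. For an unsatisfiable formula, every prover is accepted with probability at most $1/2$.
\end{theorem}

We need a smaller error and few challenges. Repetition and the usual sampling argument~\cite{newman} provide both.

\begin{lemma}\label{lem:iop}
Let $\xi=\gamma2^{-w}$ and $N=\nu^2$. In randomized polynomial time we can construct such a proof system with a constant number $t$ of rounds, a constant number $\kappa$ of bits read, challenges in $[N]$, and at most $(1+\gamma)\nu$ message bits in total. For a satisfiable formula, some prover is always accepted. For an unsatisfiable formula, with probability $1-o(1)$ over the construction, every prover is accepted with probability at most $\xi$.
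\end{lemma}

\begin{proof}
Apply Theorem~\ref{thr:rr} with $\beta=\gamma/2$. Keep the first message, and repeat the rest of the protocol sequentially a constant number of times. For an unsatisfiable formula, each repetition accepts with conditional probability at most $1/2$, whatever the first message is. So the error drops to $\xi/2$, while the length grows by $o(\nu)$.

For $a=1,\dots,t$ in turn, sample a list of $N$ challenges, and let the verifier draw $r_a$ from this list. The \emph{value} of a partial transcript is the largest acceptance probability that a prover can reach from it. There are at most $2^{2\nu}N^t$ partial transcripts that end with $\pi_a$ and use the earlier lists. For each of them, consider the value in the old system after the next challenge. By Hoeffding's inequality, its average over the list exceeds its expectation by more than $\xi/(2t)$ with probability $e^{-\Omega(\nu^2)}$. A union bound and backward induction show that, with probability $1-o(1)$, the error grows by at most $\xi/2$.
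\end{proof}

\subsection{The strings}

\textbf{Chunks and counters.}
Choose a constant prime $p>w$ such that $Q=3p$ satisfies $\log_2Q\le(1+\gamma)\lfloor\log_2p\rfloor$. Through a fixed surjection, an element of $\F_p$ represents $\lfloor\log_2p\rfloor$ bits. Divide each message into \emph{chunks} of $c$ field elements, padding the last chunk. We view a chunk as a polynomial $f$ over $\F_p$ of degree at most $c$ with $f(0)=0$. Note that multiplication by $3$ embeds the additive group of $\F_p$ in $\Z_Q$.

Suppose that message $a$ has $m_a$ chunks, and let $T_a=Q^{m_a}$. Then
\begin{equation}\label{eq:size}
T_1T_2\cdots T_t=O\bigl(2^{(1+\gamma)^2\nu/c}\bigr).
\end{equation}
Each string will have an integer \emph{counter} $s_a$ for round $a$. The $m_a$ digits of $s_a\bmod T_a$ in base $Q$ correspond to the chunks of message $a$.

\textbf{Items.}
For a challenge sequence $r\in[N]^t$, list $\kappa$ chunks that contain all the bits read by the verifier. Let $\cI=[w]\times\Z_Q^\kappa$. If string $i$ has counters $s=(s_1,\dots,s_t)$, its item $x(i,s,r)$ consists of $i$ and the digits that correspond to the listed chunks.

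The family $\cE_r$ contains the singletons. In addition, take any polynomials $f_1,\dots,f_\kappa$ that the verifier accepts as the contents of the listed chunks, and any $g\in\Z_Q^\kappa$. Then $\cE_r$ contains the set
\begin{equation}\label{eq:edge}
\bigl\{(i,y)\in\cI\ \bigm|\ y_h-g_h-3f_h(i)\in\{0,1\}\text{ for all }h\in[\kappa]\bigr\}.
\end{equation}
Here $g$ stands for a shift common to all the counters, and $\{0,1\}$ allows for a carry.

Apply Section~\ref{sec:gadget} to each $(\cI,\cE_r)$, using disjoint alphabets for different $r$. Denote the pieces by $P_r(x,u)$. Each state space has dimension at most the constant $\Delta=|\cI|2^{|\cI|}$. Fix an additive surjection $u_r$ from $\Z^\Delta$ onto it. The states form a vector space over $\F_2$, so $u_r$ is already surjective on $\{0,1\}^\Delta$.

\textbf{Addresses.}
Let $Z$ be a constant integer such that
\[
(1+1/Z)^{t+\Delta}\le1+\gamma\qquad\text{and}\qquad tw/Z\le\xi.
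\]
An \emph{address} is a tuple
\[
(s_1,z_1,r_1,\ \dots,\ s_t,z_t,r_t,\ j,z_{t+1}),
\]
where $0\le s_a<ZT_a$, $z_a\in[Z]$, $r_a\in[N]$ and $j\in\{0,\dots,Z-1\}^\Delta$. The entries $z_a$ only serve to repeat what follows them. Let $M$ be the number of addresses, and set $K=\lfloor(1+\gamma)M\Lambda\rfloor$.

The string $X_i$ goes through the addresses in lexicographic order. At each address it writes the piece
\[
P_r\bigl(x(i,s,r),\,u_r(j)\bigr),
\]
with the letters in lexicographic order of their types.

Every piece starts with the type that is identically $1$ and ends with another type, so the strings are run-free. Clearly $K\ge N\ge\nu$. The gadgets have constant size, and $M=O(N^tT_1\cdots T_t)$. Since $(1+\gamma)^2<1+\eta$, Eq.~\ref{eq:size} shows that the construction takes $O(2^{(1+\eta)\nu/c})$ time.

\subsection{Case when the formula is satisfiable}

\begin{proof}[Proof of Theorem~\ref{thr:reduction}(a)]
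Fix a deterministic prover that is always accepted. Its message $\pi_a$ depends only on $r_1,\dots,r_{a-1}$. Define the offset $o^i_a\in[0,T_a)$ by letting its digit for each chunk $f$ of $\pi_a$ be $3f(i)$.

We map each address of $X_i$ to a \emph{slot}
\[
(\bar s_1,z_1,r_1,\ \dots,\ \bar s_t,z_t,r_t,\ \bar\jmath,z_{t+1}).
\]
First set $\bar s_a=s_a-o^i_a$. Let $e(\bar s,r)\in\cE_r$ be the set in Eq.~\ref{eq:edge} in which $f_1,\dots,f_\kappa$ are the prover's listed chunks, and $g$ consists of the corresponding digits of the numbers $\bar s_a\bmod T_a$. We have $s_a=\bar s_a+o^i_a$, and each carry in this addition is $0$ or $1$. So the item $x=x(i,s,r)$ belongs to $e=e(\bar s,r)$. Now set $\bar\jmath=j+\zeta$, where $\zeta$ is the first vector in $\{0,1\}^\Delta$ with $u_r(\zeta)=\sigma_{x,e}$.

Each entry of the address is shifted by an amount that depends only on $i$ and the earlier entries. The map is therefore strictly increasing in the lexicographic order.

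Every piece mapped to a given slot has the form $P_r(x,u_r(\bar\jmath)+\sigma_{x,e})$ with $x\in e$, where $e$ is determined by the slot. By Lemma~\ref{lem:share}, these pieces together have at most one letter of each type. Write these letters in the order of their types, and concatenate over the slots. The result contains every $X_i$ as a subsequence.

The entry $\bar s_a$ takes at most $(Z+1)T_a$ values, and $\bar\jmath\in\{0,\dots,Z\}^\Delta$. So there are at most $(1+1/Z)^{t+\Delta}M$ slots, each with at most $\Lambda$ letters. The length is at most $K$.
\end{proof}

\subsection{Case when the formula is unsatisfiable}

Assume that every prover is accepted with probability at most $\xi$. Let $Y$ be a common supersequence, and fix an embedding of each $X_i$ in $Y$. At a position of $Y$, the \emph{current address} of $X_i$ is the address of its first letter that is embedded at that position or later. If there is no such letter, it is the last address.

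\textbf{Decoding.}
Fix a position and a set $J\subseteq[w]$ with $|J|=c+1$. For a chunk of message $a$, let $y^i$ be the corresponding digit of the current counter $s_a$ of $X_i$. A polynomial $f$ of degree at most $c$ with $f(0)=0$ \emph{fits} if there is $g\in\Z_Q$ such that $y^i-g-3f(i)\in\{0,1\}$ for all $i\in J$.

At most one polynomial fits. To see this, suppose that $f$ and $f'$ fit, and let $i,i'\in J$. Then $3\bigl((f-f')(i)-(f-f')(i')\bigr)$ lies in $\{-2,\dots,2\}$ modulo $3p$, so it is zero. Thus $f-f'$ takes the same value at $c+1$ points. It is therefore constant, and it vanishes at $0$.

Decode each chunk as the polynomial that fits, or as zero if none does. This gives messages $\pi^J_1,\dots,\pi^J_t$, where $\pi^J_a$ depends only on the current counters $s_a$ of the strings in $J$. We call $X_i$ \emph{lucky} at the position if, for some $J$ containing $i$, the verifier accepts these messages with the challenges in the current address of $X_i$.

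\textbf{Epochs and loops.}
The \emph{$a$-prefix} of an address, for $a\in[t+1]$, is the part before the entry $z_a$. An \emph{$a$-epoch} is a maximal interval of $Y$ in which no string changes the $a$-prefix of its current address. An \emph{$a$-loop} of $X_i$ consists of all its letters with a given $a$-prefix and a given value of $z_a$. All $a$-loops have the same length, and a $(t+1)$-loop is a single piece. An $a$-loop is \emph{broken} if it is not embedded within one $a$-epoch.

\begin{lemma}\label{lem:broken}
For every $i$ and $a$, at most a $w/Z$ fraction of the $a$-loops of $X_i$ are broken.
\end{lemma}

\begin{proof}
Let $L$ be the number of $a$-prefixes. There are fewer than $wL$ boundaries between $a$-epochs. Each boundary breaks at most one of the $ZL$ loops of $X_i$.
\end{proof}

The next lemma says that the decoded messages behave like those of a prover who cannot see the future challenges.

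\begin{lemma}\label{lem:lucky}
At most a $2\gamma$ fraction of the letters of $X_i$ are embedded at positions where $X_i$ is lucky.
\end{lemma}

\begin{proof}
Fix $J$ containing $i$. For a letter of $X_i$, take the messages decoded at its position and the challenges in its address. Let $V_a\in[0,1]$ be the value of the partial transcript $(\pi^J_1,r_1,\dots,\pi^J_a,r_a)$. Then $V_0\le\xi$, and $V_t$ indicates whether the verifier accepts.

Consider an $a$-loop that is not broken, where $a\le t$. Within it, the messages $\pi^J_1,\dots,\pi^J_a$ and the challenges $r_1,\dots,r_{a-1}$ stay fixed, while $r_a$ takes each of its values equally often. So $V_{a-1}$ is constant on the loop, and the average of $V_a$ on the loop is at most $V_{a-1}$.

Averaging over all the letters of $X_i$ and using Lemma~\ref{lem:broken}, we get $\E V_a\le\E V_{a-1}+w/Z$. Hence $\E V_t\le\xi+tw/Z\le2\xi$. There are at most $2^w$ sets $J$, and $2^w\cdot2\xi=2\gamma$.
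\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:reduction}(b)]
During a $(t+1)$-epoch, each string keeps its challenges, item, state and luck. Call an occurrence of a piece in $X_i$ \emph{good} if it is embedded within one such epoch and $X_i$ is not lucky there. By Lemmas~\ref{lem:broken} and~\ref{lem:lucky}, and since $w/Z\le\gamma$, each string has at least $(1-3\gamma)M$ good occurrences.

Fix a $(t+1)$-epoch. Let $P_i$ be the current piece of $X_i$, and let $n_i$ be the number of its good occurrences in the epoch. We claim that every set $I$ of indices with $n_i\ge1$ satisfies
\begin{equation}\label{eq:union}
\Bigl|\bigcup_{i\in I}P_i\Bigr|\ge(1-\gamma)\frac{\Lambda}{c}|I|.
\end{equation}
Different challenge sequences use disjoint alphabets, so we may assume that all the strings in $I$ have the same sequence $r$. Their items are distinct. Suppose that the items of some $J\subseteq I$ with $|J|=c+1$ lie in one set of $\cE_r$. This set is not a singleton, so it is given by Eq.~\ref{eq:edge} for some accepted $f_1,\dots,f_\kappa$. These polynomials fit, so they are the decoded contents of the listed chunks. The strings in $J$ are then lucky, which is a contradiction. Thus Lemma~\ref{lem:rank} applies, and Eq.~\ref{eq:gadget} gives the claim.

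Every letter of $P_i$ occurs at least $n_i$ times in the epoch. By Eq.~\ref{eq:union}, the length of the epoch is at least
\[
\sum_{\ell\in\bigcup_iP_i}\ \max_{i:\,\ell\in P_i}n_i
=\sum_{h\ge1}\Bigl|\bigcup_{i:\,n_i\ge h}P_i\Bigr|
\ge(1-\gamma)\frac{\Lambda}{c}\sum_{i=1}^wn_i.
\]
Summing over the epochs, we conclude that
\[
|Y|\ge(1-\gamma)(1-3\gamma)\frac{w}{c}M\Lambda
\ge(1-5\gamma)\frac{w}{c}K=(1-\eta)\frac{w}{c}K.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

We determined how the running time of segmenting a tree trades off against the number of groups. Under SETH, the best exponent for $w$ leaves and $\rho k$ groups, with $\rho$ an integer, is $(1\pm o(1))w/\rho$. It is attained by treating batches of paths independently. The same holds for approximating the shortest common supersequence of $w$ strings.

Once the sequence of centroids is known, a tree can be partitioned quickly and exactly~\cite{kt}. The difficulty therefore lies entirely in finding that sequence. Under ETH, no polynomial-time method for initializing or reordering centroids has a finite guarantee with $o(wk)$ groups when forward edges are free. When the two penalties are comparable, Theorem~\ref{thr:ratio} gives a constant ratio with $k$ groups.

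Our bounds are asymptotic in $w/\rho$, and the exact exponents for small values of this ratio remain open. Our gadget also grows very quickly with $w$, so the reduction does not give a hardness factor that is polynomial in $n$. Obtaining such a factor for \scs{} is a natural next question.

\end{document}
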